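# A Short Proof that Truncations Suffice for Testing Edges

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shpitser, Richardson and Robins determined which edges of a causal diagram can be tested by a dormant independence, and showed that truncating the observed distribution produces such a test whenever one exists. Their argument rests on the completeness theory of causal effect identification. We give a short direct proof which uses none of that theory and treats directed and bidirected edges together. Truncate, in any order, every node that can be truncated without cutting the edge. Expanding a single product then shows that no identifiable test can intervene on a node that is left over, whatever it conditions on. This one intervention is therefore as good as any other.

## 1 Introduction

When some causes are hidden, the absence of an edge from a causal diagram need not show up as a conditional independence. It may show up as a *dormant* independence, one which holds in an interventional distribution that can be computed from the observed one [Robins, 1986], [Verma and Pearl, 1990], [Shpitser and Pearl, 2008].

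The main result of [Shpitser *et al.*, 2009], hereafter SRR, describes the reach of this method. It consists of a graphical criterion for an edge to be testable (their Theorem 4), a complete algorithm for finding a test (Theorem 6), and the conclusion that truncations, which are divisions by conditional distributions, are enough to produce the test (Corollary 1). The proof draws on do-calculus, on the completeness theorems for joint and conditional effects [Shpitser and Pearl, 2006b], [Shpitser and Pearl, 2006a], and on the theory of $d^*$-separation [Shpitser and Pearl, 2008].

Later work streamlined the constructive half. Truncation and marginalization became a single operation, fixing [Richardson *et al.*, 2023], and the pairs of nodes which fixing can separate were described by reachable closures [Shpitser *et al.*, 2018]. The other half must exclude *every* identifiable conditional interventional distribution, however it is computed. The arguments we know for this still pass through completeness for conditional effects. That theorem is proved by constructing counterexamples for joint effects and then extending them to account for the conditioning set; see [Kivva *et al.*, 2023] for positive distributions.

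We replace this step by one pair of positive binary models which works for all the interventions and conditioning sets at once (Lemma 1). The rest of the proof consists of three short arguments for known facts, given in full. It needs no identification algorithm, no reduction of bidirected edges to directed ones, and no reordering of sums and truncations. From the literature, the main proof uses only the basic properties of d-separation.

Lemma 1 has its origin in the parity models of [Shpitser and Pearl, 2006b]. Parity models on the sets we use appear in [Evans, 2021], and in a setting with positive distributions in [Park and Lee, 2026]. Expansions around the uniform distribution are used in [Evans, 2018]. Our contribution is to arrange the two models so that they differ only in variables which are independent of all the others. Conditioning then needs no separate treatment.

## 2 An Example of an Untestable Edge

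Take the graph with edges $X\to A\to Y$ and $A\leftrightarrow Y$, together with a doubtful edge $X\to Y$. Randomizing $A$ would leave the doubtful edge as the only link between $X$ and $Y$. However, the result of this experiment cannot be computed from observations.

Let all variables take values $\pm1$. Let $X$ and the hidden cause $U$ be fair coins, put $\theta=2^{-1/2}$, and set

$$p(a\mid u)=\tfrac12(1+\theta au),\qquad p(y\mid a,u)=\tfrac12(1+\theta yau).$$

Averaging over $u$ gives $P(x,a,y)=\frac18(1+y/2)$. This is also the law of a second model, made of three independent coins of which only $Y$ is biased. Randomizing $A$ makes $Y$ fair in the first model and leaves it biased in the second. In both, $Y$ remains independent of the other observed variables, so no conditioning can hide the difference. Lemma 1 is this calculation in a general graph.

## 3 Preliminaries

A causal diagram $G$ on a finite set $\mathbf V$ has directed and bidirected edges and no directed cycle. We write $G_{\mathbf S}$ for the subgraph induced by $\mathbf S$, and $G-e$ for $G$ without the edge $e$. The graph $G_{\overline{\mathbf W}}$ is obtained by deleting all edges with an arrowhead in $\mathbf W$. The *C-component* of a node is its connected component under bidirected edges. The values of a node $A$, of its parents and of its non-descendants are denoted $a$, $pa(A)$ and $nd(A)$.

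A *model for* $G$ has independent hidden variables $U_f$, one for each bidirected edge $f$. Each node has a kernel $p_A(a\mid pa(A),\mathbf u_A)$, where $\mathbf u_A$ lists the hidden variables of the edges at $A$. Kernels may ignore arguments, so the true diagram may lack some edges of $G$. In SRR's terms, $G$ is *valid*. As in SRR, observed variables are discrete and their distribution $P$ is positive.

Along with the domain of each variable we fix a positive distribution $\pi$ on it. *Randomizing* $\mathbf W$ replaces the kernels of its nodes by $\pi$, and yields

$$P_{\mathbf W}(\mathbf v)=\prod_{A\in\mathbf W}\pi(a)\;\cdot\;E_{\mathbf u}\prod_{A\notin\mathbf W}p_A(a\mid pa(A),\mathbf u_A).\tag{1}$$

This is the law of a model for $G_{\overline{\mathbf W}}$, once any hidden variable left with one child is absorbed into that child's kernel. It is positive because kernels are at most 1. The ordinary intervention $do(\mathbf w)$ is recovered by conditioning $P_{\mathbf W}$ on $\mathbf w$. A quantity is *identifiable* if it agrees in any two models for $G$ with the same domains, $\pi$ and $P$.

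A *walk* from $X$ to $Y$ may repeat nodes and edges, but meets $X$ and $Y$ only at its ends. An occurrence of an inner node is a *collider* if both adjacent edges have arrowheads there. A walk is *open* given $\mathbf Z\subseteq\mathbf V\setminus\{X,Y\}$ if its colliders are in $\mathbf Z$ and its other inner nodes are not. If no walk is open, $\mathbf Z$ *separates* $X$ and $Y$. This is the walk form of d-separation (see [Zhao, 2025], Section 2.1). Separation clearly survives the deletion of edges, and it implies that $X$ and $Y$ are independent given $\mathbf Z$ in every model for the graph [Pearl, 1988]. A distribution is *faithful* to a graph if all its conditional independences are separations.

A *collider walk* is a walk whose inner nodes are all colliders. Thus $\mathbf V\setminus\{X,Y\}$ separates $X$ and $Y$ exactly when no collider walk joins them.

## 4 Obstructions to Edge Identification

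Fix an edge $e$ of $G$, either $X\to Y$ or $X\leftrightarrow Y$. Its set of *heads* $\mathbf H$ is $\{Y\}$ in the first case and $\{X,Y\}$ in the second.

**Definition 1 (witness)** *A witness for $e$ is a pair $(\mathbf W,\mathbf Z)$ such that $\mathbf W\cap\mathbf H=\emptyset$, the set $\mathbf Z$ separates $X$ and $Y$ in $G_{\overline{\mathbf W}}-e$, and $P_{\mathbf W}(x,y\mid\mathbf z)$ is identifiable in $G$.*

These are the hypotheses of SRR's Theorem 3, the first saying that the intervention does not cut $e$. Having a witness is what SRR call being *identified*. We allow $\mathbf Z$ to meet $\mathbf W$. This covers ordinary interventions, since adding nodes without arrowheads to $\mathbf Z$ cannot open a walk.

**Definition 2 (rooted set)** *A set $\mathbf S\supseteq\mathbf R$ is rooted at $\mathbf R$ if, for each $A\in\mathbf S\setminus\mathbf R$, there is a $B\in\mathbf R$ such that $G_{\mathbf S}$ contains both a directed path and a bidirected path from $A$ to $B$.*

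A union of sets rooted at $\mathbf R$ is rooted at $\mathbf R$, so there is a largest one, $\langle\mathbf R\rangle_G$. This is the reachable closure of [Shpitser *et al.*, 2018], and $\langle Y\rangle_G$ is the maximum ancestral confounding set $T_y^G$ used by SRR. Throughout, we put

$$\mathbf T=\langle\mathbf H\rangle_G,\qquad K=G_{\overline{\mathbf V\setminus\mathbf T}}-e.$$

We first show that a witness cannot intervene inside $\mathbf T$.

**Lemma 1** *Let $\mathbf W$ and $\mathbf Z$ be disjoint from $\mathbf H$. If $\mathbf W$ meets $\mathbf T$, then $P_{\mathbf W}(\mathbf h\mid\mathbf z)$ is not identifiable.*

*Proof:* Let $\mathbf S$ be rooted at $\mathbf H$. Since $\mathbf H$ is connected by bidirected edges, so is $G_{\mathbf S}$. We define a model $M_{\mathbf S}$ in which all variables take values $\pm1$. The hidden variables and the nodes outside $\mathbf S$ are independent fair coins. Each node of $\mathbf S\setminus\mathbf H$ selects one of its children in $\mathbf S$. For $A\in\mathbf S$, let $m_A$ be the product of $a$, the values of the nodes which selected $A$, and the $u_f$ for the bidirected edges $f$ of $G_{\mathbf S}$ at $A$. Set

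$$p_A=\tfrac12(1+\theta m_A),\qquad\theta=2^{-1/|\mathbf S|}.$$

This is a positive kernel, because $\theta<1$ and $m_A$ changes sign with $a$. To evaluate (1), expand

$$\prod_{A\in\mathbf S\setminus\mathbf W}(1+\theta m_A)=\sum_{\mathbf B\subseteq\mathbf S\setminus\mathbf W}\theta^{|\mathbf B|}\prod_{A\in\mathbf B}m_A.$$

If $\mathbf B$ is neither $\emptyset$ nor $\mathbf S$, some bidirected edge $f$ joins $\mathbf B$ to $\mathbf S\setminus\mathbf B$. Then $u_f$ occurs exactly once in the term, which therefore has mean zero. The term $\mathbf B=\mathbf S$ is present only if $\mathbf W$ misses $\mathbf S$. In it, each hidden variable of $G_{\mathbf S}$ and each node of $\mathbf S\setminus\mathbf H$ occurs twice, so it equals $\chi/2$, where $\chi=\prod_{A\in\mathbf H}a$. Hence, for every $\mathbf W$,

$$P_{\mathbf W}(\mathbf v)=2^{-|\mathbf V\setminus\mathbf W|}\prod_{A\in\mathbf W}\pi(a)\cdot\begin{cases}1+\chi/2&\text{if }\mathbf W\cap\mathbf S=\emptyset,\\ 1&\text{otherwise.}\end{cases}$$

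Taking $\mathbf W=\emptyset$ shows that $M_{\mathbf T}$ and $M_{\mathbf H}$ have the same observed law. For the $\mathbf W$ of the lemma, $P_{\mathbf W}(\mathbf h\mid\mathbf z)$ equals $2^{-|\mathbf H|}$ in $M_{\mathbf T}$ and $2^{-|\mathbf H|}(1+\chi/2)$ in $M_{\mathbf H}$. □

Separation in $K$ is decided by the inducing path argument of [Verma and Pearl, 1990].

**Lemma 2** *Some set separates $X$ and $Y$ in $K$ if and only if no collider walk joins them in $K$. When $e$ is $X\to Y$, this holds if and only if $X\notin\mathbf T$ and $e$ is the only directed edge from $X$ into $\mathbf T$.*

*Proof:* If there is no collider walk, $\mathbf V\setminus\{X,Y\}$ separates. Conversely, let $X=A_0,\dots,A_k=Y$ be a collider walk and fix $\mathbf Z$. The inner nodes have arrowheads in $K$, so they lie in $\mathbf T$. Each $A_l$ thus has a directed path in $K$ to $\{X,Y\}$. Let $\gamma_l$ be this path stopped at its first node in $\mathbf Z\cup\{X,Y\}$, possibly $A_l$ itself.

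Let $j$ be the first index for which $\gamma_j$ ends at $Y$, and $i$ the last index before $j$ for which $\gamma_i$ ends at $X$. Go from $X$ up $\gamma_i$, along the collider walk to $A_j$, and down $\gamma_j$, with a detour down $\gamma_l$ and back for each $i<l<j$. The colliders of this walk are the ends of those $\gamma_l$, which lie in $\mathbf Z$. Its other inner nodes are outside $\mathbf Z$, so it is open.

Now let $e$ be $X\to Y$. If $X\in\mathbf T$, a bidirected path in $\mathbf T$ from $X$ to $Y$ is a collider walk. If $X\notin\mathbf T$ has a child in $\mathbf T\setminus\{Y\}$, the edge to that child followed by a bidirected path in $\mathbf T$ to $Y$ is one. Otherwise $X$ is isolated in $K$. □

## 5 Completeness of Truncations

Call a node $A$ *truncatable* if no bidirected path joins it to one of its proper descendants. *Truncating* $A$ deletes the edges with an arrowhead at $A$ and replaces the current distribution $Q$ by $Q(\mathbf v)\,\pi(a)/Q(a\mid nd(A))$. As in SRR's recursion, the conditional is computed from the current distribution and graph. The algorithm in Fig. 1 truncates whatever it can.

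> function **Truncate-All**$(P,G,e)$
>
> INPUT: a distribution $P$, a diagram $G$, an edge $e$ between $X$ and $Y$ with heads $\mathbf H$.
>
> OUTPUT: a distribution in which $e$ can be tested, or **FAIL**.
>
> 1. Let $\mathbf W=\emptyset$ and $Q=P$.
> 2. While some $A\notin\mathbf W\cup\mathbf H$ is truncatable in $G_{\overline{\mathbf W}}$, truncate $A$ and add it to $\mathbf W$.
> 3. If a collider walk joins $X$ and $Y$ in $G_{\overline{\mathbf W}}-e$, return **FAIL**. Otherwise return $Q$.

Figure 1: Testing an edge by greedy truncation.

We need two facts about the loop, both familiar from the theory of fixing. The first is SRR's Lemma 1, and goes back to the factorization of [Tian and Pearl, 2002].

**Lemma 3** *If $A$ is truncatable, then $P_{\{A\}}(\mathbf v)=P(\mathbf v)\,\pi(a)/P(a\mid nd(A))$.*

*Proof:* Let $\mathbf C$ be the C-component of $A$. Its kernels share no hidden variable with the other kernels, so the expectation in (1) splits into a factor for $\mathbf C$ and a factor for the rest. Randomizing $A$ leaves the second factor unchanged. Thus $r=P/P_{\{A\}}$ depends only on $\mathbf C$ and its parents, none of which is a proper descendant of $A$. Summing $P=rP_{\{A\}}$ over the proper descendants gives

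$$P(a,nd(A))=r\,P_{\{A\}}(a,nd(A))=r\,\pi(a)\,P(nd(A)),$$

since a randomized node is independent of its non-descendants and does not affect them. Solve for $r$. □

**Lemma 4** *Truncate distinct nodes outside a set $\mathbf R$, in any order, for as long as a truncatable one remains. The set $\mathbf S$ of untruncated nodes is then $\langle\mathbf R\rangle_G$.*

*Proof:* While $\langle\mathbf R\rangle_G$ is intact, Definition 2 says that none of its nodes outside $\mathbf R$ is truncatable. Hence $\langle\mathbf R\rangle_G\subseteq\mathbf S$. At the end, each node of $\mathbf S\setminus\mathbf R$ has a proper descendant in its own C-component. Passing to such descendants repeatedly leads to $\mathbf R$, by acyclicity. All the paths involved stay in $\mathbf S$, since truncated nodes have no arrowheads. So $\mathbf S$ is rooted at $\mathbf R$. □

The main theorem follows.

**Theorem 1** *For a directed or bidirected edge $e$ between $X$ and $Y$, the following are equivalent.*

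*(a) The edge $e$ has a witness.*

*(b) No collider walk joins $X$ and $Y$ in $K$. For $e=X\to Y$, this says that $X\notin T_y^G$ and that $e$ is the only directed edge from $X$ into $T_y^G$.*

*(c) **Truncate-All** succeeds.*

*In that case $(\mathbf V\setminus\mathbf T,\mathbf V\setminus\{X,Y\})$ is a witness, and the algorithm obtains $P_{\mathbf V\setminus\mathbf T}$ from $P$ by truncations alone.*

*Proof:* By Lemma 3 the loop maintains $Q=P_{\mathbf W}$, and by Lemma 4 it ends with $\mathbf W=\mathbf V\setminus\mathbf T$. So (b) and (c) are equivalent, and $P_{\mathbf V\setminus\mathbf T}$ is always identifiable. Under (b), the stated pair is therefore a witness.

Conversely, let $(\mathbf W,\mathbf Z)$ be any witness. Since $\mathbf H\subseteq\{X,Y\}$, Lemma 1 gives $\mathbf W\subseteq\mathbf V\setminus\mathbf T$. Then $K$ is a subgraph of $G_{\overline{\mathbf W}}-e$, so $\mathbf Z$ separates $X$ and $Y$ in $K$. Lemma 2 gives (b). □

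SRR call a model *identifiable faithful* if each identifiable interventional distribution is faithful to the corresponding graph derived from the true diagram.

**Corollary 1** *Let $G$ be valid for an identifiable faithful model, and let $e$ have a witness. Then a sequence of truncations turns $P$ into a distribution $Q$ in which $X$ and $Y$ are independent given $\mathbf V\setminus\{X,Y\}$ if and only if $e$ is absent from the true diagram.*

*Proof:* Take $Q=P_{\mathbf V\setminus\mathbf T}$. If $e$ is absent, the true graph of $Q$ is a subgraph of $K$, and separation gives the independence. If $e$ is present, it survives the intervention and is itself an open walk. As $Q$ is identifiable, it is faithful, so the independence fails. □

As an illustration, insert a mediator into the graph of Section 2, so that the edges are $X\to A\to B\to Y$, $A\leftrightarrow Y$ and $e=X\to Y$. The set $\mathbf T$ shrinks from $\{A,Y\}$ to $\{Y\}$. Truncating $B$, then $A$, then $X$ gives

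$$Q(x,a,b,y)=\pi(x)\pi(a)\pi(b)\sum_{a'}P(y\mid x,a',b)P(a'\mid x).$$

The test asks whether the sum depends on $x$, which is the Verma constraint.

The two subsections below are not needed for the results above. They recover the remaining particulars of SRR's Theorem 6.

### 5.1 The Original Algorithm

SRR state completeness for their procedure **Test-Edge**, whose input is an edge $e=X\to Y$. Its pseudocode leaves some conventions implicit. Following their worked example, we take its graph argument to be $G-e$, with $e$ restored for the truncation steps. A truncated variable is kept as an argument and is not truncated again in the same pass.

Put $\mathbf R_x=\langle X\rangle_{G-e}$, $\mathbf R_y=\langle Y\rangle_{G-e}$ and $\mathbf R=\mathbf R_x\cup\mathbf R_y$. One pass does the following.

1. Fail if $G-e$ has a directed edge from $X$ into $\mathbf R_y$, a directed edge from $Y$ into $\mathbf R_x$, or a bidirected edge between $\mathbf R_x$ and $\mathbf R_y$.
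2. In $G$, truncate nodes outside $\mathbf R$ for as long as possible, leaving $\mathbf S$. If $\mathbf S=\mathbf R$, return the conditional law of $X,Y$ given the other nodes.
3. Otherwise, fail if $X$ and $Y$ share a C-component of $G_{\mathbf S}$. If they do not, truncate the C-component of $X$ and start a new pass on the result.

The truncations in step 3 are possible in reverse topological order. The other lines of the pseudocode do not change this description. Line 1 of **Truncate-IDC** requires a conditioning node separated from $\{X,Y\}$, but each has a bidirected path to $X$ or $Y$ through conditioned nodes. Line 2 of **Truncate-ID** sums out non-ancestors, which amounts to isolating them by truncations in reverse topological order. Line 3 only adds the nodes outside $\mathbf R$ to the intervention set.

**Corollary 2** ***Test-Edge** succeeds if and only if $e$ has a witness, and its output is then the distribution of a witness.*

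*Proof:* By Lemma 4, $\mathbf S=\langle\mathbf R\rangle_G$. This set contains $\mathbf T$ and, like $\mathbf R$, is rooted at $\{X,Y\}$. The first pass has three possible outcomes.

Suppose it fails. An edge from $Y$ into $\mathbf R_x$ would close a cycle with $e$. An edge of $G-e$ from $X$ into $\mathbf R_y\subseteq\mathbf T$ violates (b). In the other two cases $\mathbf R$ or $\mathbf S$ is rooted at $Y$ in $G$, so $X\in\mathbf T$, which also violates (b). Hence there is no witness.

Suppose it returns. A collider walk from $X$ to $Y$ in $G_{\overline{\mathbf V\setminus\mathbf R}}-e$ would stay in $\mathbf R$ and step from $\mathbf R_x$ to $\mathbf R_y$ along an edge excluded in step 1. So $(\mathbf V\setminus\mathbf R,\mathbf V\setminus\{X,Y\})$ is a witness.

Suppose it restarts. Then $\mathbf T$ lies in the C-component of $Y$ and stays intact. As $X\notin\mathbf T$, we have $\mathbf T=\mathbf R_y$. In the new graph $X$ has no arrowheads, so $\mathbf R_x=\{X\}$, $\mathbf R_y=\mathbf T$, and step 1 is passed again. For the same reason the new $\mathbf S\setminus\{X\}$ is rooted at $Y$, so $\mathbf S=\{X\}\cup\mathbf T$. The second pass returns, and the previous paragraph applies. □

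The restriction to directed edges matters for this procedure. Take $e=X\leftrightarrow Y$ with further edges $X\leftrightarrow A\to Y$ and $Y\leftrightarrow B\to X$. Then $(\emptyset,\{A,B\})$ is a witness, yet step 3 fails. Theorem 1 has no such restriction.

### 5.2 Faithful Models

SRR also assert that their conclusion persists when identifiability is required only among faithful models. For this it is enough to make the two models of Lemma 1 faithful under every randomization. We take a product with faithful models, a device used in [Karvanen, 2026].

Every dag has a positive discrete distribution which factorizes according to it and is faithful to it [Meek, 1995]. For each $\mathbf D\subseteq\mathbf V$, apply this to $G_{\overline{\mathbf D}}$ with its hidden variables drawn as nodes. The result is a model $N_{\mathbf D}$ for $G$. If its own marginals serve as $\pi$, randomizing $\mathbf D$ does not change it.

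Run $M_{\mathbf T}$ and all the $N_{\mathbf D}$ independently, so that each variable is a tuple of its copies, with the product $\pi$. Do the same for $M_{\mathbf H}$. A conditional independence in a product holds in every factor, so in both products each $P_{\mathbf D}$ is faithful to $G_{\overline{\mathbf D}}$. The products have the same observed law, and their first coordinates still disagree on $P_{\mathbf W}(\mathbf h\mid\mathbf z)$.

## Conclusion

Among the interventions which keep an edge and identify a conditional law of its endpoints, there is a largest. Greedy truncation reaches it, and one pair of parity models shows that nothing beyond it is identifiable. Since a larger intervention only deletes more edges, it tests the edge whenever any of them does. The graphical criterion, the completeness of the algorithm and the sufficiency of truncations all follow from this fact. We have not addressed the conjecture with which SRR close, on the constraints found by arbitrary sequences of truncations.
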